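\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem*{asm}{LWE Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Efficient Partial-Label Regression Cannot Beat Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partial-label regression, the real-valued label of each example is hidden among $k$ false labels. Existing work tries to identify the true label and treats averaging the candidates as a weak baseline. We determine how much identification can gain, and how much of this gain is available in polynomial time. Consider $n$ examples of a $d$-dimensional linear model, with label noise $\sigma$ and uniformly random false labels. Up to logarithmic factors, rescaled averaging has squared error at most $kd/n$, while an identification method attains the minimax error $(1+k\sigma)d/n$. Our main theorem shows that this gain is computationally out of reach. Under the standard learning with errors assumption, for any fixed $\eta>0$ and $\sigma\ge d^{\eta}/k$, every polynomial-time learner has worst-case error at least $d^{-\eta}\min\{1,kd/n\}$. False labels can therefore be almost free statistically and still cost every efficient learner almost a full factor $k$ in sample size. The linear cost in $k$ persists for standard Gaussian inputs: up to logarithmic factors, $k\sqrt d$ examples are necessary for any efficient learning, and progressive identification starts to succeed at $kd$. Some noise is necessary for these results, since with exact labels lattice reduction attains the supervised rate.
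\end{abstract}

\section{Introduction}
Weakly supervised learning replaces exact labels with cheaper and more ambiguous ones. In \emph{partial-label learning}, every example carries several candidate labels, one of which is correct \citep{jin,cour}. Its methods fall into two broad families. Averaging methods give all candidates the same role. Identification methods use the model to decide which candidate is correct, either at once or progressively \citep{lv}.

\citet{cheng} brought this setting to real-valued labels under the name \emph{partial-label regression} (PLR). They proposed an average method, an identification method and a progressive identification method, and gave consistency results for the last two when labels are noise-free. Their experiments draw the false labels uniformly from the label range. There, both identification methods clearly outperform averaging, and they often come close to fully supervised learning.

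This theory concerns global minimizers of nonconvex objectives, and it does not quantify the effect of the number of false labels. It therefore leaves open the comparison that motivates the methods: \emph{how much can identification gain over averaging, and can an efficient algorithm realize the gain?}

We answer both questions for linear models with uniform false labels. Let $d$ be the dimension, $n$ the sample size, $k$ the number of false labels and $\sigma$ the noise level. Our contributions are as follows.
\begin{itemize}
\item We show that rescaled averaging has error $\widetilde O(kd/n)$, and that a windowed identification method attains the minimax error $\widetilde\Theta(\min\{1,(1+k\sigma)d/n\})$ (Theorems \ref{avg} and \ref{idt}).
\item As our main result, we prove that under the learning with errors (LWE) assumption, no efficient learner improves on the worst-case rate of averaging by any fixed power of $d$, once $k\sigma\ge d^{\Omega(1)}$ (Theorem \ref{main}). The bound is tight in $k$, $d$ and $n$ simultaneously. It covers every loss, weighting function, optimizer and architecture that runs in polynomial time.
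\item For standard Gaussian inputs, we show that progressive identification matches the guarantee of exhaustive identification at an additive cost of $\widetilde O(kd)$ examples, and that a cost of $\widetilde\Omega(k\sqrt d)$ is unavoidable under LWE (Theorems \ref{prog} and \ref{gauss}).
\item We show that the hardness disappears when labels are exact (Theorem \ref{exact}).
\end{itemize}

\section{Preliminaries}
This section reviews the closest work and states our hardness assumption.

\paragraph{Partial Labels.} For classification, \citet{cour} and \citet{liu} proved learnability under a bound on the ambiguity degree, and \citet{feng} obtained consistent methods for uniformly generated candidate sets. For regression, \citet{cheng} gave convergence bounds for surrogate risks. In the related model of hidden correspondences between inputs and labels, \citet{chen} showed that linear pseudo-labels are nearly optimal in the worst case, for information-theoretic reasons. In PLR they are far from statistically optimal, and their optimality comes from computation.

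\paragraph{Regression with Corrupted Labels.} Computational lower bounds for regression with a majority of outliers are known for statistical query algorithms \citep{dkpps,compton}. The closest is due to \citet{dgklp}. For Gaussian inputs and a single response that is clean with probability $\beta$, they give a lower bound corresponding to $\widetilde\Omega(\sqrt d/\beta^2)$ examples. Theorem \ref{gauss} has the same form if we count $nk$ responses and set $\beta=1/k$. However, it applies to all efficient algorithms, and to a model in which the true label is always present. Theorem \ref{exact} shows that this promise can be exploited.

\paragraph{Learning with Errors.} Gaps between statistical and computational sample complexity were obtained from cryptography for specially constructed classes \citep{dgr}, and from the planted clique conjecture for natural models \citep{berthet,bbh}. We use the LWE problem of \citet{regev}. A quantity is \emph{negligible} if it decays faster than every inverse polynomial.
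\begin{asm}
For every constant $c>0$ there is a polynomially bounded modulus $q=q(m)$ with the following property. Let $\alpha=m^{-c}$ and let $\bm v$ be uniform in $\mathbb Z_q^m$. Polynomial-size circuits have negligible advantage in distinguishing independent samples
\[
\bigl(\bm u,\ \ip{\bm u}{\bm v}/q+e \bmod 1\bigr),\qquad \bm u\text{ uniform in }\mathbb Z_q^m,\quad e\sim N(0,\alpha^2),
\]
from uniform samples in $\mathbb Z_q^m\times(\mathbb R/\mathbb Z)$.
\end{asm}
The assumption holds unless polynomial-size quantum circuits can approximate worst-case lattice problems within polynomial factors \citep{regev,prs}.

Three ingredients of our proof come from this literature. The hardness of Gaussian linear measurements observed modulo one is the continuous LWE problem of \citet{bruna}, which \citet{song} applied to periodic neurons. The lifting of LWE samples to Gaussian vectors is from \citet{gvv}. The replacement of uniform vectors by nearly low-rank ones is the lossiness argument of \citet{gkpv}. The new difficulty in PLR is that the data have no periodic structure, and we may not choose the false labels.

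\section{The Methods and Their Rates}
In this section, we analyze one version of each of the three methods of \citet{cheng}.

\paragraph{Notations.} An example consists of an input $\bm x\in\mathbb R^d$ and a candidate set $S$ of size $K=k+1$, where $k\ge1$. The set contains the true label
\[
y=f^\star(\bm x)+\xi,\qquad f^\star(\bm x)=\ip{\bm w^\star}{\bm x},\qquad \E[\xi\mid\bm x]=0,\qquad |\xi|\le\sigma\le 1/8,
\]
and $k$ false labels drawn uniformly from $\Y=[-1/2,1/2]$, independently of each other and of $(\bm x,y)$. The learner sees $n$ independent examples $(\bm x_i,S_i)$, with each set sorted. The error of a predictor is its excess squared risk $\Err(f)=\E_{\bm x}(f(\bm x)-f^\star(\bm x))^2$.

The class $\mathcal P(d,k,\sigma)$ contains all such distributions with $|f^\star(\bm x)|\le1/4$ almost surely. To \emph{clip} a predictor is to project its values onto $[-1/4,1/4]$. In the \emph{Gaussian problem}, $\bm x\sim N(\bm 0,\bm I_d)$ and $\|\bm w^\star\|\le\rho:=\min\{1/20,1/\log d\}$, so that $|f^\star(\bm x)|>1/4$ has negligible probability.

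We write $[u]\in[-1/2,1/2)$ for the residue of $u$ modulo one. The letters $c,C$ denote positive constants, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithmic factors. In asymptotic statements, $d\to\infty$ and $n,k\le d^{O(1)}$. A learner is \emph{efficient} if it runs in polynomial time and returns a predictor, not necessarily linear, that can be evaluated in polynomial time. As usual, we describe algorithms over the reals; polynomial precision suffices throughout.

\subsection{The Average Method}
The average method minimizes the empirical mean of
\[
\ell_{\mathrm{avg}}(f(\bm x),S)=\frac1K\sum\nolimits_{y'\in S}(f(\bm x)-y')^2
\]
over linear functions. The mean of the candidates has conditional expectation $f^\star(\bm x)/K$, so the minimizer is biased. Let $\widehat f_{\mathrm{avg}}$ be the minimizer multiplied by $K$ and then clipped. It is computed by one least squares fit.
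\begin{thm}\label{avg}
For every distribution in $\mathcal P(d,k,\sigma)$, we have $\E\,\Err(\widehat f_{\mathrm{avg}})\le Ckd\log(2n)/n$.
\end{thm}
Thus averaging pays at most a factor of order $k$ in sample size.

\subsection{The Identification Method}
With noisy labels, the candidate closest to $f^\star(\bm x)$ need not be the true one. We therefore use all candidates in a window of radius $\tau$:
\begin{equation}\label{window}
\ell_\tau(f(\bm x),S)=\sum\nolimits_{y'\in S}\min\bigl\{[y'-f(\bm x)]^2/\tau^2,\ 1\bigr\}.
\end{equation}
Residuals are taken modulo one to remove boundary effects. If the window contains at most one candidate, this is a truncated least loss plus a constant. Let $\widehat{\bm w}$ minimize the empirical mean of \eqref{window} subject to $|\ip{\bm w}{\bm x_i}|\le1/4$ for all $i$, and let $\widehat f_{\mathrm{id}}$ be the corresponding clipped predictor.
\begin{thm}\label{idt}
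With $\tau=\max\{4\sigma,1/(2K)\}$,
\[
c\min\Bigl\{1,\frac{(1+k\sigma)d}{n}\Bigr\}\le\inf_{\widehat f}\sup_{\mathcal P(d,k,\sigma)}\E\,\Err(\widehat f)\le\sup_{\mathcal P(d,k,\sigma)}\E\,\Err(\widehat f_{\mathrm{id}})\le C\,\frac{(1+k\sigma)d\log(nK)}{n}.
\]
In the Gaussian problem, for $d^{-O(1)}\le\epsilon\le\rho$, a suitable $\tau$ gives $\|\widehat{\bm w}-\bm w^\star\|\le\epsilon$ with probability $1-o(1)$ from $\widetilde O\bigl(d(1+k\sigma)(1+\sigma^2/\epsilon^2)\bigr)$ examples.
\end{thm}
By Theorem \ref{idt}, the statistical price is set by the number of false labels within the noise level of the truth. When $\sigma$ is small, identification is far better than averaging.

\subsection{The Progressive Identification Method}
For Gaussian inputs, the nonconvex search can be replaced by gradient steps on \eqref{window} with a shrinking window. Put $\bm w_0=\bm 0$, $\epsilon_t=2^{-t}\rho$ and $\tau_t=2\sigma+4\epsilon_t$. Given a fresh batch of $n'$ examples, update
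\begin{equation}\label{update}
\bm w_{t+1}=\bm w_t+\frac1{n'}\sum_{i=1}^{n'}\bm x_i\sum_{y'\in S_i}\psi_t\bigl(y'-\ip{\bm w_t}{\bm x_i}\bigr),\qquad \psi_t(u)=[u]\,\one\{|[u]|\le\tau_t\}.
\end{equation}
Each candidate in the window gets weight one. The weights are not normalized, so the false labels cancel in expectation and the true label keeps its full weight.
\begin{thm}\label{prog}
In the Gaussian problem, let $0<\epsilon<\rho$ and $T=\lceil\log_2(\rho/\epsilon)\rceil$. If
\[
n\ge CT^2d\bigl(k+(1+k\sigma)\sigma^2/\epsilon^2\bigr),
\]
then $T$ steps with equal batches give $\|\bm w_T-\bm w^\star\|\le\epsilon$ with probability at least $0.9$.
\end{thm}
This matches Theorem \ref{idt} up to logarithmic factors, apart from an initial cost of about $kd$ examples.

\section{The Computational Limit}
We now show that the factor $k$ in Theorems \ref{avg} and \ref{prog} is inherent to efficient learning.

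\subsection{Arbitrary Inputs}
\begin{thm}[Main theorem]\label{main}
Assume LWE. Fix $\eta\in(0,1)$, and suppose that $n,k\le d^{O(1)}$ and $k\sigma\ge d^\eta$. Then every efficient learner $\widehat f$ satisfies, for all sufficiently large $d$,
\[
\sup_{\mathcal P(d,k,\sigma)}\E\,\Err(\widehat f)\ \ge\ d^{-\eta}\min\Bigl\{1,\frac{kd}{n}\Bigr\}.
\]
\end{thm}
Since $\eta$ can be decreased at will, the optimal rate of efficient learning is $\min\{1,kd/n\}$ up to a factor $d^{o(1)}$, and rescaled averaging attains it. At $\sigma=d^\eta/k$, the identification method has error $\widetilde O(d^{1+\eta}/n)$, however large the polynomial $k$ is.

The hard distributions are simple. Each input is zero or is a slightly truncated Gaussian on a random block of coordinates. The coefficients have random signs, and the noise is uniform. The theorem also extends to false labels drawn from any mixture that gives constant weight to the uniform law and the remaining weight to an efficiently samplable, instance-dependent law, because a learner could add those other labels itself.

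\paragraph{Idea of the Proof.} Knowing a label modulo $1/\gamma$ confines it to an arithmetic progression with about $\gamma$ terms. We perturb these terms by label noise and place them among uniform false labels. For each example we draw a fresh $\gamma\in[\Gamma,2\Gamma]$. We prove that the resulting false labels are then within $\chi^2$-divergence $O(\Gamma/k)$ of independent uniform ones.

This discrepancy cannot be ignored, since we need $n$ much larger than $k$. We remove it by rejection sampling, using a sampler that knows $\bm w^\star$. Next we replace the randomness behind the inputs by LWE samples, which no efficient learner can notice. After this change, the progressions reveal only a short hash of $\bm w^\star$. All other information comes from the rejection step, which leaks $\widetilde O(\Gamma/k)$ nats per example. Learning requires $\Omega(d)$ nats, and hence $\widetilde\Omega(kd/\Gamma)$ examples. Blocks of size $r$ allow $\Gamma=\widetilde O(\sqrt r)$, so small blocks give Theorem \ref{main}.

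\subsection{Gaussian Inputs}
A single block of size $d$ gives the following average-case result.
\begin{thm}\label{gauss}
Assume LWE. In the Gaussian problem, let $\bm w^\star$ be uniform in $\{\pm\rho/\sqrt d\}^d$ and let $\xi$ be independent and uniform on $[-\sigma,\sigma]$. Suppose that $k\le d^{O(1)}$,
\[
\frac{d\log^4d}{k}\le\sigma\le\frac1{8\sqrt d\log^2d},\qquad\text{and}\qquad n=o\Bigl(\frac{k\sqrt d}{\log^3d}\Bigr).
\]
Then every efficient learner has $\E\,\Err(\widehat f)\ge(1-o(1))\|\bm w^\star\|^2$.
\end{thm}
In this range, efficient learners do asymptotically no better than predicting zero. For example, let $k=d^{10}$ and take the smallest permitted $\sigma$. For constant relative accuracy, exhaustive identification needs $\widetilde O(d^2)$ examples. Efficient learners need between $d^{10.5}$ and $d^{11}$, up to logarithmic factors.

\subsection{Exact Labels}
Some noise is necessary in Theorem \ref{main}. The next result adapts the lattice method for subset sums \citep{lo,frieze}, which \citet{bn} applied to polynomial interpolation from candidate values over finite fields.
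\begin{thm}\label{exact}
Suppose that $\sigma=0$ and that the inputs have rational coordinates of polynomial bit length. There is an efficient learner with $\E\,\Err(\widehat f)\le d/n$ for every such distribution in $\mathcal P(d,k,0)$.
\end{thm}
The algorithm reads polynomially many bits of each candidate and relies on their accuracy. A noise-free analysis of this model therefore cannot reveal the obstacle in Theorem \ref{main}.

\section{Conclusion}
We determined the statistical and computational rates of linear partial-label regression with uniform false labels. Statistically, $k$ false labels cost a factor $1+k\sigma$. Under LWE, when $k\sigma\ge d^{\Omega(1)}$, they cost every efficient learner essentially a factor $k$ in the worst case, so rescaled averaging is optimal. In this noise range, a guarantee that efficient identification beats averaging by a polynomial factor must use further assumptions, as Theorem \ref{prog} does.

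Two questions remain open. For Gaussian inputs, our bounds on the initial cost agree in $k$ but differ by a factor $\sqrt d$. Also, our reduction does not cover noise that is much smaller than $1/k$ but not exponentially small, because the planted progressions become visible at such precision.

\begin{thebibliography}{99}\small
\bibitem[Berthet and Rigollet(2013)]{berthet} Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. \emph{COLT}, 2013.
\bibitem[Birg\'e and Massart(1998)]{bm} L. Birg\'e and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.
\bibitem[Bleichenbacher and Nguyen(2000)]{bn} D. Bleichenbacher and P. Q. Nguyen. Noisy polynomial interpolation and noisy Chinese remaindering. \emph{EUROCRYPT}, 2000.
\bibitem[Boucheron et al.(2005)]{bbl} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
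\bibitem[Brennan et al.(2018)]{bbh} M. Brennan, G. Bresler, and W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
\bibitem[Bruna et al.(2021)]{bruna} J. Bruna, O. Regev, M. J. Song, and Y. Tang. Continuous LWE. \emph{STOC}, 2021.
\bibitem[Chen et al.(2026)]{chen} A. Chen, C. Gentile, H. Kaplan, and T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.
\bibitem[Cheng et al.(2023)]{cheng} X. Cheng, D.-B. Wang, L. Feng, M.-L. Zhang, and B. An. Partial-label regression. \emph{AAAI}, 2023. arXiv:2306.08968.
\bibitem[Compton and Schramm(2026)]{compton} S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.
\bibitem[Cour et al.(2011)]{cour} T. Cour, B. Sapp, and B. Taskar. Learning from partial labels. \emph{JMLR}, 12, 2011.
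\bibitem[Decatur et al.(1997)]{dgr} S. Decatur, O. Goldreich, and D. Ron. Computational sample complexity. \emph{COLT}, 1997.
\bibitem[Diakonikolas et al.(2021)]{dkpps} I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, and A. Stewart. Statistical query lower bounds for list-decodable linear regression. \emph{NeurIPS}, 2021.
\bibitem[Diakonikolas et al.(2025)]{dgklp} I. Diakonikolas, C. Gao, D. Kane, J. Lafferty, and A. Pensia. Information-computation tradeoffs for noiseless linear regression with oblivious contamination. \emph{NeurIPS}, 2025.
\bibitem[Feng et al.(2020)]{feng} L. Feng, J. Lv, B. Han, M. Xu, G. Niu, X. Geng, B. An, and M. Sugiyama. Provably consistent partial-label learning. \emph{NeurIPS}, 2020.
\bibitem[Frieze(1986)]{frieze} A. Frieze. On the Lagarias--Odlyzko algorithm for the subset sum problem. \emph{SIAM J. Comput.}, 15, 1986.
\bibitem[Goldwasser et al.(2010)]{gkpv} S. Goldwasser, Y. Kalai, C. Peikert, and V. Vaikuntanathan. Robustness of the learning with errors assumption. \emph{ICS}, 2010.
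\bibitem[Gupte et al.(2022)]{gvv} A. Gupte, N. Vafa, and V. Vaikuntanathan. Continuous LWE is as hard as LWE \& applications to learning Gaussian mixtures. \emph{FOCS}, 2022.
\bibitem[Gy\"orfi et al.(2002)]{gyorfi} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, and H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem[Jin and Ghahramani(2002)]{jin} R. Jin and Z. Ghahramani. Learning with multiple labels. \emph{NeurIPS}, 2002.
\bibitem[Lagarias and Odlyzko(1985)]{lo} J. Lagarias and A. Odlyzko. Solving low-density subset sum problems. \emph{J. ACM}, 32, 1985.
\bibitem[Lenstra et al.(1982)]{lll} A. K. Lenstra, H. W. Lenstra, and L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.}, 261, 1982.
\bibitem[Liu and Dietterich(2014)]{liu} L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. \emph{ICML}, 2014.
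\bibitem[Lv et al.(2020)]{lv} J. Lv, M. Xu, L. Feng, G. Niu, X. Geng, and M. Sugiyama. Progressive identification of true labels for partial-label learning. \emph{ICML}, 2020.
\bibitem[Peikert et al.(2017)]{prs} C. Peikert, O. Regev, and N. Stephens-Davidowitz. Pseudorandomness of Ring-LWE for any ring and modulus. \emph{STOC}, 2017.
\bibitem[Regev(2009)]{regev} O. Regev. On lattices, learning with errors, random linear codes, and cryptography. \emph{J. ACM}, 56, 2009.
\bibitem[Song et al.(2021)]{song} M. J. Song, I. Zadik, and J. Bruna. On the cryptographic hardness of learning single periodic neurons. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{avg}}
Put $\widetilde y=\sum_{y'\in S}y'$. Then $\E[\widetilde y\mid\bm x]=f^\star(\bm x)$ and $\mathrm{Var}(\widetilde y\mid\bm x)\le\sigma^2+k/12$, and $\widehat f_{\mathrm{avg}}$ is the clipped least squares fit to $\widetilde y$.

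Theorem 11.3 of \citet{gyorfi} gives the following. If the regression function lies in a $d$-dimensional linear space and is bounded by $L$, and the conditional variance is at most $v$, then least squares clipped at $L$ has expected error at most $C\max\{v,L^2\}d(1+\log n)/n$. Apply it with $L=1/4$. \qed

\section{Proof of Theorem \ref{idt}}
\paragraph{Upper Bound.} Let $\tau>0$ satisfy $4\sigma\le\tau\le1/2$. The function $\phi(u)=\min\{[u]^2/\tau^2,1\}$ takes values in $[0,1]$ and is $(2/\tau)$-Lipschitz. Fix $\bm x$ and $f$ with $|f(\bm x)|,|f^\star(\bm x)|\le1/4$, and put
\[
\Delta=f^\star(\bm x)-f(\bm x),\qquad\delta=\min\{|\Delta|/\tau,1\},\qquad D=\ell_\tau(f(\bm x),S)-\ell_\tau(f^\star(\bm x),S).
\]
Given $\bm x$, the variable $D$ is a sum of $K$ independent terms, each at most $2\delta$ in absolute value. The term of a false label has mean zero and is nonzero with probability at most $4\tau$.

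The term of the true label is $\phi(\xi+\Delta)-\phi(\xi)$. If $|\Delta|\le3\tau/4$, its mean is exactly $\delta^2$. Otherwise $|[\xi+\Delta]|\ge\tau/2$, since $|\Delta|\le1/2$, and the term is at least $1/4-1/16$. In both cases its mean is at least $\delta^2/6$.

Let $\theta=1/(48(1+4k\tau))$. Using $e^{-v}\le1-v+v^2$ for $|v|\le1$, we get
\begin{equation}\label{mgf}
\E[e^{-\theta D}\mid\bm x]\le\exp\bigl(-\theta\delta^2/6+4\theta^2\delta^2(1+4k\tau)\bigr)=e^{-\theta\delta^2/12}.
\end{equation}

Condition on the inputs. The feasible vectors $(f(\bm x_i))_{i\le n}$ form an $\ell_\infty$-ball of radius $1/4$ in a subspace of dimension at most $d$. This ball has a $\tau/(nK)$-net of size at most $(nK/\tau)^d$. By \eqref{mgf}, Markov's inequality and a union bound, with probability at least $1-1/n$ every net point satisfies
\[
\frac1{12}\sum_i\delta_i^2\le\sum_iD_i+\theta^{-1}\bigl(d\log(nK/\tau)+\log n\bigr).
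\]
Moving to the nearest net point changes each of the two sums by at most $2$. The empirical minimizer has $\sum_iD_i\le0$, so it satisfies $\sum_i\delta_i^2\le C(1+k\tau)d\log(nK/\tau)$.

The sets $A=\{\bm x:|\ip{\bm v}{\bm x}|>1\}$ have VC dimension $O(d)$. By the relative VC inequality \citep[Theorem 5.1]{bbl}, with probability at least $1-1/n$ they all satisfy $P(A)\le2P_n(A)+Cd\log(2n)/n$, where $P_n$ is the empirical measure. Since $\delta^2=\int_0^1\one\{|\Delta|>\tau\sqrt u\}\,du$, with probability at least $1-2/n$ we obtain
\begin{equation}\label{local}
\E_{\bm x}\min\bigl\{\ip{\widehat{\bm w}-\bm w^\star}{\bm x}^2/\tau^2,\ 1\bigr\}\le C(1+k\tau)d\log(nK/\tau)/n.
\end{equation}
The left side dominates $\Err(\widehat f_{\mathrm{id}})$, and $\Err(\widehat f_{\mathrm{id}})\le1/4$ always. The stated choice of $\tau$ gives the upper bound.

The proof of \eqref{local} uses $|f^\star|\le1/4$ only at the training inputs, so it applies to the Gaussian problem outside a negligible event. There the left side is at least $c\min\{\|\widehat{\bm w}-\bm w^\star\|^2/\tau^2,1\}$. Taking $\tau=\max\{4\sigma,\min\{\epsilon,1/(2K)\}\}$ gives the last claim of the theorem.

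\paragraph{Lower Bound.} Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Let $\xi$ be uniform on $[-\sigma,\sigma]$ and let $\bm w^\star\in\{\pm1/4\}^d$. Let $\bm x$ equal each coordinate vector with probability $p=\min\{1/d,(1+k\sigma)/(16n)\}$, and zero otherwise.

If $\sigma>0$ and $f^\star(\bm x)=t$, the law of $S$ has density $(2K\sigma)^{-1}\sum_{y'\in S}\one\{|y'-t|\le\sigma\}$ relative to $K$ uniform labels. This density has variance at most $1/(2K\sigma)$. By the triangle inequality, the laws for $t=\pm1/4$ satisfy
\[
H^2\le\min\{2,2/(K\sigma)\}\le4/(1+k\sigma).
\]
The final bound also holds for $\sigma=0$. Flipping one coordinate of $\bm w^\star$ therefore changes the law of the sample by at most $1/4$ in $H^2$, and by at most $1/2$ in total variation. Under the uniform prior, every estimate of that coordinate has the wrong sign with probability at least $1/4$. Summing over coordinates gives $\E\,\Err(\widehat f)\ge dp/64$. \qed

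\section{Proof of Theorem \ref{prog}}
Condition on $\bm w_t$ and suppose that $\|\bm w_t-\bm w^\star\|\le\epsilon_t$. Put $\Delta=\ip{\bm w^\star-\bm w_t}{\bm x}$ and $u=\Delta+\xi$. Given $\bm x$, each false label contributes mean zero to \eqref{update}. The expected increment is therefore
\[
\E[\bm x\psi_t(u)]=\bm w^\star-\bm w_t+\E[\bm x(\psi_t(u)-u)].
\]
Since $\tau_t<1/2$, we have $\psi_t(u)=u$ when $|u|\le\tau_t$. When $|u|>\tau_t$, we have $|\Delta|>\sigma+4\epsilon_t$, and so $|\psi_t(u)-u|\le2|u|\le4|\Delta|$. By Cauchy--Schwarz, with $G\sim N(0,1)$,
\[
\|\E[\bm x(\psi_t(u)-u)]\|\le4\epsilon_t\bigl(\E\,G^2\one\{|G|>4\}\bigr)^{1/2}\le\epsilon_t/4.
\]
Each summand indexed by $i$ in \eqref{update} has second moment at most $d\tau_t^2(1+2k\tau_t)$. By Chebyshev's inequality, $\|\bm w_{t+1}-\bm w^\star\|\le\epsilon_t/2$ except with probability
\[
\frac{16d\tau_t^2(1+2k\tau_t)}{n'\epsilon_t^2}\le\frac{Cd}{n'}\bigl(k+(1+k\sigma)\sigma^2/\epsilon^2\bigr).
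\]
Here we used $\epsilon_t\ge\epsilon$ for $t<T$, and treated the cases $\epsilon_t\ge\sigma$ and $\epsilon_t<\sigma$ separately. For $n'=\lfloor n/T\rfloor$ this probability is at most $1/(10T)$. Induction and a union bound finish the proof. \qed

\section{Proofs of Theorems \ref{main} and \ref{gauss}}
Throughout, $d$ is large, so $\rho=1/\log d$. Constants may depend on the exponents in $n,k\le d^{O(1)}$.

\subsection{The Hard Distributions}
Fix an integer $r\le d$ and a number $p\in(0,1]$. Choose $B=\lfloor d/r\rfloor$ disjoint blocks of $r$ coordinates, and put
\[
\lambda=\rho/\sqrt r,\qquad\Gamma=\sqrt r\log^2d,\qquad\text{so that}\quad\lambda\Gamma=\log d.
\]
For $\bm s=(\bm s_1,\dots,\bm s_B)\in(\{\pm1\}^r)^B$, let $\bm w^\star$ equal $\lambda\bm s_b$ on block $b$ and zero outside the blocks.

With probability $1-p$, the input is zero. Otherwise the example is \emph{active}, and a block $b$ is chosen uniformly. The input vanishes outside this block. On the block it equals $\bm g\sim N(\bm 0,\bm I_r)$ conditioned on $|t|\le1/4$, where
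\[
t=\lambda\ip{\bm s_b}{\bm g}=f^\star(\bm x).
\]
The noise is independent and uniform on $[-\sigma,\sigma]$. This distribution belongs to $\mathcal P(d,k,\sigma)$. Before conditioning, $t\sim N(0,\rho^2)$, so the conditioning removes a negligible event.

\begin{prop}\label{key}
Assume LWE. Suppose that $r\ge d^{\Omega(1)}$,
\begin{equation}\label{range}
\Gamma^2/k\le\sigma\le1/(8\Gamma),
\end{equation}
and $np\,\Gamma\log d=o(kd)$. If $\bm s$ is uniform, every efficient learner has $\E\,\Err(\widehat f)\ge(1-o(1))p\rho^2$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{main}]
Take $r=\lceil d^{\eta/2}\rceil$, so that $\Gamma=d^{\eta/4+o(1)}$. Use the noise level $\sigma'=\Gamma^2/k$. Since $k\ge k\sigma\ge d^\eta$, we have $\sigma'\le\sigma$ and $\sigma'\le1/(8\Gamma)$. With $p=\min\{1,kd^{1-\eta/2}/n\}$, all conditions of Proposition \ref{key} hold. Finally, $p\rho^2/2\ge d^{-\eta}\min\{1,kd/n\}$.
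\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
Take $r=d$ and $p=1$. Removing the conditioning changes the law of the sample negligibly. The Gaussian error of a predictor is at least $1-o(1)$ times the error of its clipped version under the conditioned law. The latter error is bounded, so Proposition \ref{key} gives the claim.
\end{proof}

The rest of this appendix proves Proposition \ref{key}. Note that \eqref{range} implies $k\ge8\Gamma^3$ and $1/\sigma\le k$.

\subsection{Hiding a Progression}
Let $\Y_\sigma=[-1/2+\sigma,1/2-\sigma]$. For a phase $\theta\in\mathbb R/\mathbb Z$ and $\gamma\in[\Gamma,2\Gamma]$, define the set of \emph{centers}
\[
A(\theta,\gamma)=\{z\in\Y_\sigma:\gamma z\equiv\theta\bmod1\}.
\]
It has at most $2\Gamma+1$ elements. The procedure $\mathrm{Plant}(\theta,\gamma)$ adds independent uniform noise on $[-\sigma,\sigma]$ to every center. It then adds independent uniform points of $\Y$ until there are $K$ points.

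If $|t|\le1/4$ and $\theta=\gamma t \bmod 1$, then $t$ is a center, and its noisy copy has the law of the true label. List the other $k$ points in random order as $\bm Z\in\Y^k$. They are independent of that copy. Let $L_{t,\gamma}$ be their density, and let $L_t=\E_\gamma L_{t,\gamma}$ for $\gamma$ uniform on $[\Gamma,2\Gamma]$.

\begin{lem}\label{hide}
Under \eqref{range}, for every $|t|\le1/4$, the density $L_t$ can be evaluated in polynomial time, and
\[
\int_{\Y^k}(L_t-1)^2\le C\Gamma/k.
\]
\end{lem}
\begin{proof}
Let $A_\gamma=A(\gamma t,\gamma)\setminus\{t\}$ and $M=|A_\gamma|\le2\Gamma$. Let $\mu_z$ be the uniform density on $[z-\sigma,z+\sigma]$. For $z\in A_\gamma$ these intervals lie in $\Y$ and are disjoint, because $2\sigma<1/(2\Gamma)$. With $(k)_l=k(k-1)\cdots(k-l+1)$,
\begin{equation}\label{density}
L_{t,\gamma}(\bm Z)=\frac1{(k)_M}\sum_{\iota}\prod_{z\in A_\gamma}\mu_z(Z_{\iota(z)})=\frac1{(k)_M}\prod_{z\in A_\gamma}\sum_{i=1}^k\mu_z(Z_i),
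\end{equation}
where $\iota$ ranges over injections from $A_\gamma$ to $\{1,\dots,k\}$. As a function of $\gamma$, this is piecewise constant. It changes only when some $t+j/\gamma$, with $1\le|j|\le2\Gamma$, meets a point $Z_i\pm\sigma$ or an endpoint of $\Y_\sigma$. There are $O(k\Gamma)$ such values of $\gamma$, so $L_t$ is an explicit sum of polynomial length.

\emph{An orthogonal expansion.} Inner products and norms below are in $L^2(\Y)$. Put $\bar\mu_z=\mu_z-1$, which has mean zero. Expanding the first product in \eqref{density} gives
\[
L_{t,\gamma}=\sum_{J\subseteq A_\gamma}\frac1{(k)_{|J|}}\sum_{\iota:J\hookrightarrow\{1,\dots,k\}}\ \prod_{z\in J}\bar\mu_z(Z_{\iota(z)}).
\]
Two such products are orthogonal unless their injections have the same image. Hence, for an independent copy $\gamma'$ of $\gamma$,
\begin{equation}\label{match}
\int(L_t-1)^2=\E_{\gamma,\gamma'}\sum_{1\le l\le2\Gamma}\frac1{(k)_l}\sum_{\mathcal M}\prod_{(z,z')\in\mathcal M}\ip{\bar\mu_z}{\bar\mu_{z'}},
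\end{equation}
where $\mathcal M$ ranges over matchings of size $l$ between $A_\gamma$ and $A_{\gamma'}$.

\emph{The term $l=1$.} Let $F_\gamma=\sum_{z\in A_\gamma}\mu_z$ and $F=\E F_\gamma$. This term equals $\|F-\int F\|^2/k$. We have $F=\nu*\mu_0$, where $\nu$ is the mean density of the random set $A_\gamma$. For $t+u\in\Y_\sigma$ with $u\ne0$, the change of variables $\gamma=j/|u|$ gives
\[
\nu(t+u)=\frac1{|u|}\sum_{j\ge1}G(j/|u|),\qquad G(v)=\frac v\Gamma\,\one\{\Gamma\le v\le2\Gamma\}.
\]
This is a Riemann sum of mesh $1/|u|$ for $\int G=3\Gamma/2$. The function $G$ has total variation $4$, and the sum vanishes when $|u|<1/(2\Gamma)$. Therefore
\[
|\nu(t+u)-3\Gamma/2|\le\min\{8\Gamma,4/|u|\},\qquad\text{and so}\qquad\int_{\Y_\sigma}(\nu-3\Gamma/2)^2\le128\Gamma.
\]
Convolution with $\mu_0$ is a contraction in $L^2$. Also, $\one_{\Y_\sigma}*\mu_0$ takes values in $[0,1]$, and it differs from $1$ on a subset of $\Y$ of length at most $4\sigma$. It follows that
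\begin{equation}\label{flat}
\|F-3\Gamma/2\|^2\le C(\Gamma+\Gamma^2\sigma)\le C\Gamma.
\end{equation}
The mean is the best constant approximation to $F$, so the term $l=1$ is at most $C\Gamma/k$.

\emph{The terms $l\ge2$.} Since $\ip{\bar\mu_z}{\bar\mu_{z'}}=\ip{\mu_z}{\mu_{z'}}-1$, we have
\[
\Xi:=\sum_{z\in A_\gamma,\,z'\in A_{\gamma'}}|\ip{\bar\mu_z}{\bar\mu_{z'}}|\le\ip{F_\gamma}{F_{\gamma'}}+4\Gamma^2.
\]
By \eqref{flat}, $\E\,\Xi\le\|F\|^2+4\Gamma^2\le C\Gamma^2$. Moreover, $F_\gamma\le1/(2\sigma)$ and $\int F_{\gamma'}\le2\Gamma$, so \eqref{range} gives $\Xi\le2\Gamma/\sigma\le2k/\Gamma$.

The sum over matchings of size $l$ in \eqref{match} is at most $\Xi^l/l!$, and $(k)_l\ge(k/2)^l$. The terms $l\ge2$ thus contribute at most
\[
\E\sum_{l\ge2}\frac{(2\Xi/k)^l}{l!}\le\frac{C\,\E\,\Xi^2}{k^2}\le\frac{C}{k^2}\cdot\frac k\Gamma\cdot\Gamma^2=\frac{C\Gamma}k.\qedhere
\]
\end{proof}

\subsection{A Sampler for Active Examples}
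Fix a block $b$. A \emph{trial} takes a vector $\bm a\in(\mathbb R/\mathbb Z)^r$ and proceeds as follows.
\begin{enumerate}
\item Draw $\gamma$ uniformly from $[\Gamma,2\Gamma]$.
\item Draw $\bm g\sim N(\bm 0,\bm I_r)$ conditioned on $\lambda\gamma\bm g\equiv\bm a\bmod1$. That is, draw each $g_j$ from $(a_j+\mathbb Z)/(\lambda\gamma)$ with probability proportional to $e^{-g_j^2/2}$. Put $t=\lambda\ip{\bm s_b}{\bm g}$.
\item Put $\theta=\ip{\bm s_b}{\bm a}\bmod1$ and draw $S$ from $\mathrm{Plant}(\theta,\gamma)$. Let $y$ be the noisy copy of the center nearest to $t$, and let $\bm Z$ list the other points in random order.
\item Put $W=1/L_t(\bm Z)$ if $|t|\le1/4$ and $L_t(\bm Z)\ge1/2$. Otherwise put $W=0$.
\end{enumerate}
Note that $0\le W\le2$. Since $\bm s_b$ is an integer vector, $\gamma t\equiv\theta\bmod1$. Thus $t$ is itself a center whenever $|t|\le1/4$.

The \emph{sampler} first draws a genuine active example $(\bm g,y,\bm Z)$, with $\bm Z$ uniform. If $L_t(\bm Z)<1/2$, it outputs this example. Otherwise it runs up to $d$ trials on fresh vectors $\bm a$, accepts each with probability $W/2$, and outputs the first accepted pair $(\bm g,S)$. If no trial is accepted, it outputs the genuine example. Given $\bm s$, the sampler runs in polynomial time by Lemma \ref{hide}.

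\begin{lem}\label{sampler}
If the vectors $\bm a$ are independent and uniform, the output is within negligible total variation of a genuine active example. Moreover, a single trial has $\E(W-1)^2\le C\Gamma/k$.
\end{lem}
\begin{proof}
We have $\lambda\gamma\ge\log d$. For a standard normal $g_j$, Poisson summation shows that the density of $\lambda\gamma g_j\bmod1$ is within $3e^{-2\pi^2\log^2d}$ of $1$. At negligible cost we may therefore assume that, in every trial, $\bm g$ is standard Gaussian and independent of $\gamma$.

Given $\bm g$ with $|t|\le1/4$, the point $y$ is then uniform on $[t-\sigma,t+\sigma]$, and $\bm Z$ is independent of $y$ with density $L_t$. The weight $W$ cancels this density. So an accepted trial has exactly the genuine law conditioned on $L_t(\bm Z)\ge1/2$. The sampler runs trials precisely when its first draw lies in this event, so its output has the genuine law.

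For the second claim, write $L=L_t(\bm Z)$. If $L\ge1/2$, then $L(W-1)^2=(L-1)^2/L\le2(L-1)^2$. If $L<1/2$, then $L(W-1)^2=L\le2(L-1)^2$. Integrate over $\bm Z$ and apply Lemma \ref{hide}. The event $|t|>1/4$ adds a negligible term, which is at most $1/k$ for large $d$.
\end{proof}

\subsection{Changing the Source of Randomness}
Let $m=\lceil\sqrt r\rceil$. Since $m\ge d^{\Omega(1)}$, there is a constant $c$ such that $\alpha=m^{-c}\le\sigma/(nkd^3)$. Let $q$ be the modulus given by the LWE assumption.

Consider four experiments. In each, $\bm s$ is uniform, and the block choices and the inactive examples are genuine.
\begin{description}
\item[$\mathsf H_0$:] Active examples are genuine.
\item[$\mathsf H_1$:] Active examples come from the sampler, with uniform vectors $\bm a$.
\item[$\mathsf H_2$:] As in $\mathsf H_1$, but a uniform matrix $\bm V\in\mathbb Z_q^{m\times r}$ is drawn once, and each trial uses $\bm a=\bm V^\top\bm u/q+\bm e\bmod1$. Here $\bm u\in\mathbb Z_q^m$ is uniform and $\bm e\sim N(\bm 0,\alpha^2\bm I_r)$, both fresh.
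\item[$\mathsf H_3$:] As in $\mathsf H_2$, but step 3 uses the phase $\theta=\ip{\bm u}{\bm h_b}/q \bmod 1$, where $\bm h_b=\bm V\bm s_b\bmod q$.
\end{description}

By Lemma \ref{sampler}, $\mathsf H_0$ and $\mathsf H_1$ are negligibly close.

In $\mathsf H_2$, the $j$th coordinates of the vectors $\bm a$ are LWE responses whose secret is the $j$th column of $\bm V$. Replace these coordinates by uniform ones, one $j$ at a time. At each step the other coordinates can be generated from the vectors $\bm u$, so the LWE assumption applies. The vector $\bm s$ is independent of all the $\bm a$, and the sampler is efficient. Thus any efficiently computable $[0,1]$-valued statistic has negligibly different means in $\mathsf H_1$ and $\mathsf H_2$, even if it depends on $\bm s$.

Finally, we couple a trial of $\mathsf H_2$ with a trial of $\mathsf H_3$, using the same $\bm u,\bm e,\gamma,\bm g$. Their phases differ by $\zeta=\ip{\bm s_b}{\bm e}$, so their progressions differ by the shift $\zeta/\gamma$. The event $|\zeta|\ge1/2$ has probability at most $2\E|\zeta|$. The variable $\gamma(1/2-\sigma)\bmod1$ has bounded density and is independent of $(\bm u,\bm e)$. Hence the shift moves a point across an endpoint of $\Y_\sigma$ with probability at most $C\E|\zeta|$.

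Outside these two events the centers correspond one to one, and for $|t|\le1/4$ so do the centers nearest to $t$. Their noisy copies can be coupled to agree except with probability $(2\Gamma+1)|\zeta|/(2\sigma\gamma)$. The triples $(\bm g,S,W)$ therefore agree except with probability
\[
C\,\E|\zeta|/\sigma\le C\alpha\sqrt r/\sigma\le C/(nkd^2).
\]
There are at most $nd$ trials, so the joint laws of $\bm s$ and the training set in $\mathsf H_2$ and $\mathsf H_3$ are within total variation $O(1/d)$.

Applying these comparisons to the statistic $(W-1)^2\in[0,1]$ of a single trial gives
\begin{equation}\label{weight}
\E_{\mathsf H_3}(W-1)^2\le C\Gamma/k.
\end{equation}

\subsection{Bounding the Information}
Let $\mathcal D$ be the training set, and let $\mathrm I$ denote mutual information.
\begin{lem}\label{info}
In $\mathsf H_3$, we have $\mathrm I(\bm s;\mathcal D\mid\bm V)\le Bm\log q+Cnp\,\Gamma\log(d)/k$.
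\end{lem}
\begin{proof}
Fix $\bm V$, $\bm s$ and a block $b$. Let $Q$ be the law of $(\bm g,S)$ in one trial, before acceptance. It depends on $\bm s$ only through $\bm h_b$. Let $N$ be the law of a standard Gaussian vector together with $K$ independent uniform labels. Put
\[
Q^+=(1-1/k)Q+N/k.
\]
Let $R$ be the law of the output of the sampler, and let $v=\E[(W-1)^2\mid\bm V,\bm s]$. We compare $R$ with $Q^+$ in two ways.

First, we claim that
\begin{equation}\label{hell}
H^2(R,Q^+)\le C(v+\Gamma/k).
\end{equation}
This is trivial if $v>1/4$. Otherwise $\E W\ge1/2$, so all $d$ trials fail with probability at most $(3/4)^d$. By Lemma \ref{hide} and Chebyshev's inequality, the first draw has $L_t(\bm Z)<1/2$ with probability at most $C\Gamma/k$. Thus $R$ is within total variation $C\Gamma/k$ of the law of an accepted trial.

An accepted trial has density $W/\E W$ relative to an unfiltered trial. In the $L^2$ norm of the unfiltered trial,
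\[
\bigl\|\sqrt{W/\E W}-1\bigr\|\le2\bigl\|\sqrt W-1\bigr\|\le2\sqrt v.
\]
Passing to the marginal law of $(\bm g,S)$ does not increase $H$. Also, $Q$ and $Q^+$ are within total variation $1/k$. Since $H^2$ is at most twice the total variation, the triangle inequality gives \eqref{hell}.

Second, a genuine active example has density at most $1/\sigma$ relative to $N$. The output is either the genuine draw or one of $d$ trials, so $R\le N/\sigma+d\cdot Q$ as measures. The density of $R$ relative to $Q^+$ is therefore at most $\Lambda:=k/\sigma+2d\le d^{O(1)}$.

A density ratio bounded by $\Lambda$ implies $\mathrm{KL}(R\,\|\,Q^+)\le(2+\log\Lambda)H^2(R,Q^+)$ \citep{bm}. This follows by integrating the inequality $x\log x-x+1\le(2+\log^+x)(\sqrt x-1)^2$. Averaging over $\bm V$ and $\bm s$, and using \eqref{weight} and \eqref{hell}, we get
\[
\E\,\mathrm{KL}(R\,\|\,Q^+)\le C\Gamma\log(d)/k.
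\]

Let $\bm h=(\bm h_1,\dots,\bm h_B)$. It takes at most $q^{Bm}$ values, so
\[
\mathrm I(\bm s;\mathcal D\mid\bm V)\le Bm\log q+\mathrm I(\bm s;\mathcal D\mid\bm V,\bm h).
\]
The last term is at most the expected divergence from the law of $\mathcal D$ given $(\bm V,\bm s)$ to any law that depends only on $(\bm V,\bm h)$. Choose the law in which active examples are drawn from the measure $Q^+$ of their block, and inactive examples are unchanged. Given $(\bm V,\bm s)$, the examples are independent and each is active with probability $p$. The expected divergence is therefore $np\,\E\,\mathrm{KL}(R\,\|\,Q^+)$.
\end{proof}

\subsection{Completing the Proof of Proposition \ref{key}}
We may assume that the learner clips its predictor. In each experiment, run it on $\mathcal D$, draw a fresh genuine active input $\bm x$, and compute
\[
X=(\widehat f(\bm x)-f^\star(\bm x))^2\in[0,1].
\]
Given $\bm s$, this statistic is efficiently computable. Its means in $\mathsf H_0$ and $\mathsf H_3$ therefore differ by $O(1/d)=o(\rho^2)$.

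We now work in $\mathsf H_3$. Since $Br\ge d/2$ and $m\log q=o(r)$, Lemma \ref{info} and the hypothesis on $n$ give
\[
\mathrm I(\bm s;\mathcal D\mid\bm V)=o(Br).
\]
Let $s^1,\dots,s^{Br}$ be the individual signs, and put $\bar s^j=\E[s^j\mid\mathcal D,\bm V]$. By Pinsker's inequality and the independence of the signs,
\[
\sum_j\E(\bar s^j)^2\le2\sum_j\mathrm I(s^j;\mathcal D\mid\bm V)\le2\,\mathrm I(\bm s;\mathcal D\mid\bm V)=o(Br).
\]
Removing the condition $|t|\le1/4$ from the fresh input changes $\E X$ negligibly, because $\widehat f$ is bounded and $t\sim N(0,\rho^2)$. The fresh input is then independent of $(\bm s,\mathcal D,\bm V)$. No predictor has smaller error than the posterior mean, whose error is
\[
\frac{\lambda^2}{B}\sum_j\bigl(1-\E(\bar s^j)^2\bigr)=(1-o(1))\lambda^2r=(1-o(1))\rho^2.
\]
Hence $\E X\ge(1-o(1))\rho^2$ in $\mathsf H_3$, and so also in $\mathsf H_0$. An input is active with probability $p$, so $\E\,\Err(\widehat f)\ge(1-o(1))p\rho^2$. \qed

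\section{Proof of Theorem \ref{exact}}
Call a training input \emph{redundant} if it lies in the span of the other training inputs. We first identify the true label of every redundant input.

For a redundant $\bm x_i$, Gaussian elimination gives a relation $\sum_{j\in J}c_j\bm x_j=\bm 0$ with $i\in J$ and $|J|\le d+1$. The $c_j$ are nonzero integers of polynomial bit length that depend only on the inputs. Let $N=K|J|$, and let $\bm v\in\mathbb R^N$ list the numbers $c_jy'$ for $j\in J$ and $y'\in S_j$. The indicator vector $\bm z^\star$ of the true labels satisfies $\ip{\bm z^\star}{\bm v}=0$.

Put $D=2^{N+1}N$ and $M=4ND(2D+1)^Nn^2$. Choose $\bar{\bm v}\in\mathbb Z^N$ with $\|\bar{\bm v}-M\bm v\|_\infty\le1$, and consider the lattice
\[
\bigl\{(\bm z,\ip{\bm z}{\bar{\bm v}}):\bm z\in\mathbb Z^N\bigr\}.
\]
The lattice vector given by $\bm z^\star$ has norm at most $2N$. Every lattice vector of norm at most $D$ satisfies $|\ip{\bm z}{\bm v}|\le2ND/M$. If a fixed $\bm z$ is nonzero at some false label, this inequality has probability at most $4ND/M$. By a union bound, with probability at least $1-n^{-2}$, every lattice vector of norm at most $D$ has $\bm z$ supported on true labels.

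The algorithm of \citet{lll} finds in polynomial time a basis $\bm b_1,\dots,\bm b_N$ whose Gram--Schmidt vectors satisfy $\|\bm b_j\|\le2^{(l-1)/2}\|\bm b_l^*\|$ for $j\le l$. Expand the lattice vector of $\bm z^\star$ in this basis, and let $l$ be the last index with a nonzero coefficient. Then $\|\bm b_l^*\|\le2N$, so all basis vectors in the expansion have norm at most $D$. Consequently, the union of the supports of $\bm z$ over the basis vectors of norm at most $D$ is exactly the set of true labels in $J$.

With probability at least $1-1/n$, this identifies the labels of all redundant inputs. Fit a linear function to these examples and clip it. The result agrees with $f^\star$ at almost every test input in their span.

It remains to bound the probability that the test input lies outside this span. Among the $n+1$ training and test inputs, select indices $J_1$ that form a basis of their span. Then select indices $J_2$ that form a basis of the span of the remaining inputs. If the held-out index lies outside $J_1\cup J_2$, its input is spanned by those in $J_2$, and these are all redundant because they are spanned by those in $J_1$. By exchangeability, the probability in question is at most $2d/(n+1)$. The squared error is always at most $1/4$, so
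\[
\E\,\Err(\widehat f)\le\frac14\Bigl(\frac{2d}{n+1}+\frac1n\Bigr)\le\frac dn.
\]
This proves the theorem. \qed

\end{document}
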